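\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}

\title{Mean Estimation without a Variance by One Convex Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of the mean of a distribution on $\R^d$ whose
one-dimensional projections have centered moments of order $1+\alpha$ at most
one, where $0<\alpha\le1$. Cherapanamjeri, Tripuraneni, Bartlett and Jordan
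proved that with $n$ samples and failure probability $\delta$, the error
\[
O\left(\sqrt{\frac dn}+\Big(\frac dn\Big)^{\frac{\alpha}{1+\alpha}}
+\Big(\frac{\log 1/\delta}{n}\Big)^{\frac{\alpha}{1+\alpha}}\right)
\]
is attainable in polynomial time and cannot be improved. We give short,
elementary proofs of both statements. Our estimator forms bucket means, solves
one convex program in their pairwise differences, and averages the buckets
that the solution selects. It needs no initial estimate, no truncation and no
knowledge of $\alpha$. Its analysis takes under two pages and involves no
empirical processes, duality or convergence argument.
\end{abstract}

\section{Introduction}

The subject of this paper is mean estimation for distributions whose tails may
be too heavy for a covariance matrix to exist.

\begin{problem}\label{prob}
Let $0<\alpha\le1$, and let $X_1,\dots,X_n$ be i.i.d.\ vectors in $\R^d$ with
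mean $\mu$ such that
\begin{equation}\label{eq:mc}
\E\,|\inp{v}{X_i-\mu}|^{1+\alpha}\le1\qquad\text{for every unit vector }v.
\tag{MC}
\end{equation}
From the sample and a number $\delta\in(0,1)$, compute a point $\hat\mu$ for
which $\Prob\{\norm{\hat\mu-\mu}>r_\delta\}\le\delta$, with $r_\delta$ as small
as possible.
\end{problem}

Throughout, logarithms are natural and
\[
\gamma=\frac{\alpha}{1+\alpha}\in(0,1/2].
\]
For $\alpha=1$, Lugosi and Mendelson \cite{LM19} attained the Gaussian radius,
of order $\sqrt{(d+\log1/\delta)/n}$, and Hopkins \cite{Hop20} did so in
polynomial time. For $d=1$ the best radius has order
$(\log(1/\delta)/n)^\gamma$ \cite{DLLO16}. Cherapanamjeri, Tripuraneni,
Bartlett and Jordan \cite{CTBJ20} settled the general case. Our purpose is to
give a simple proof of their main theorem, in the following form.

\begin{theorem}\label{thm:ub}
In the setting of Problem~\ref{prob}, let $e^{-n/20}\le\delta<1$.
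Algorithm~\ref{alg} runs in polynomial time, and with probability at least
$1-\delta$ its output satisfies
\[
\norm{\hat\mu-\mu}\le2\cdot10^4\left(\sqrt{\frac dn}
+\Big(\frac dn\Big)^{\gamma}+\Big(\frac{\log1/\delta}{n}\Big)^{\gamma}\right).
\]
\end{theorem}

This contains \cite[Theorem 1.2]{CTBJ20}, where the constant is $10^8$, the
range is $\delta>2^{-n/16000}$, and the algorithm is given $\alpha$. We also
reprove the matching lower bound \cite[Theorem 1.3]{CTBJ20}, which is stated
there with the constant $1/24$.

\begin{theorem}\label{thm:lb}
Let $n,d\ge1$, $0<\alpha\le1$ and $e^{-n}\le\delta\le1/4$. For every estimator
$\hat\mu$ there is a distribution on $\R^d$ satisfying \eqref{eq:mc} under
which
\[
\Prob\left\{\norm{\hat\mu-\mu}\ge\frac17\max\left(\sqrt{\frac dn},\
\Big(\frac dn\Big)^{\gamma},\ \Big(\frac{\log2/\delta}{n}\Big)^{\gamma}
\right)\right\}\ge\delta.
\]
\end{theorem}

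The original proof of the upper bound has three parts, and we remove or replace
each of them.
\begin{itemize}
\item It splits the sample, computes a rough center, and prunes the data around
that center, balancing the resulting bias against the variance. We omit this
part. Pruning becomes unnecessary once the number of buckets is raised from
about $\log1/\delta$ to about $d+\log1/\delta$.
\item It controls a semidefinite testing program through Nesterov's rounding
theorem, the contraction principle and the bounded differences inequality. We
use a known barrier argument instead, which amounts to one application of the
Sherman--Morrison formula.
\item It extracts distance and gradient estimates from the testing program and
analyzes a descent method. We solve a single convex program in which no center
appears, and threshold its solution.
\end{itemize}
The last step is the main new ingredient. All our lemmas are proved in full,
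and we do not assume the theorem for $\alpha=1$. Beyond elementary
inequalities, the only result we quote is that convex functions can be
minimized in polynomial time.

\section{Related Work}

Bucketing comes from the median-of-means method \cite{NY83}. For finite
variance, Hopkins's algorithm was followed by the descent methods of
\cite{CFB19,DL22}, the first of which underlies \cite{CTBJ20}. Simpler
treatments by Hopkins, Li and Zhang \cite{HLZ20} and by Diakonikolas, Kane and
Pensia \cite{DKP20} show that most bucket means have bounded empirical
covariance, and then apply an outlier-robust estimator. We keep this outline.
Those papers obtain the first step from duality and uniform deviation bounds,
and the second from iterative reweighting. For infinite variance, Tajdini, Lee,
Scarlett and Jamieson \cite{TLSJ26} have already removed the need to know
$\alpha$, by adding an estimate of the pruning radius to the algorithm of
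\cite{CTBJ20}. The use of at least as many buckets as dimensions appears in
Depersin's analysis of median-of-means by VC dimension \cite{Dep20}.

In robust estimation, the principle that a large subset with small covariance
has an accurate mean goes back to \cite{DKK16,SCV18}. Minimizing the covariance
over weights is a nonconvex problem, since the center moves with the weights.
Known remedies include filtering \cite{DKK16}, repeatedly updating a guessed
center \cite{CDG19}, analyzing the nonconvex landscape \cite{ZJS22,ORT26}, and
sum-of-squares relaxations \cite{HL18,KSS18}. Our relaxation combines three
classical devices: the formula for a variance in terms of pairwise differences,
the convex envelope of a product \cite{McC76}, and the threshold rounding used
for vertex cover \cite{Hoc82}. We do not know of an earlier use of this program
for mean estimation.

Our two probabilistic lemmas adapt known arguments. Lemma~\ref{lem:bucket}
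combines a weak form of the von Bahr--Esseen inequality \cite{vBE65} with the
Gaussian projection used in \cite[Lemma 4.1]{CTBJ20}. Lemma~\ref{lem:good} uses
the barrier method of Batson, Spielman and Srivastava \cite{BSS12}, which was
applied to random vectors in \cite{SV13}. The idea of using it to select a
large, well-behaved part of a sample is due to Charikar, Steinhardt and Valiant
\cite[Proposition 1.1]{CSV17}. They assume bounded covariance and announce a
version for first moments; see also \cite{SCV18}. The argument needs only a
quantile bound on quadratic forms, so we can apply it directly to untruncated
bucket means.

\section{Algorithm}\label{sec:alg}

The estimator has three stages.
\begin{enumerate}
\item Bucketing: split the sample into $k$ buckets of equal size, with means
$Z_1,\dots,Z_k$.
\item Relaxation: find numbers $b_i\ge0$, which measure how far bucket $i$
should be discarded.
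\item Rounding: average those $Z_i$ for which $b_i\le1/4$.
\end{enumerate}

\begin{algorithm}[H]
\caption{Mean Estimation by Pairwise Relaxation}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $X_1,\dots,X_n\in\R^d$ and $\delta$
\STATE $k\gets\min\{n,\ d+\lfloor20\log1/\delta\rfloor\}$ and
$m\gets\lfloor n/k\rfloor$
\STATE $Z_i\gets$ the average of $X_{(i-1)m+1},\dots,X_{im}$, for
$i=1,\dots,k$
\STATE $b\gets$ a feasible point of \eqref{eq:pr} whose value is within $1/n$
of the minimum
\STATE \textbf{Return:} the average $\hat\mu$ of the $Z_i$ over
$S=\{i:b_i\le1/4\}$
\end{algorithmic}
\end{algorithm}

Ideally we would discard an eighth of the buckets so that the rest have the
least possible spread in every direction. If $b\in\{0,1\}^k$ marks the
discarded buckets, then $(1-b_i-b_j)_+$ is the indicator that both $i$ and $j$
are kept; here $t_+=\max(t,0)$. This expression is convex in $b$, so we drop
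the integrality constraint:
\begin{equation}\label{eq:pr}
\begin{gathered}
\text{minimize}\quad
F(b)=\max_{\norm v=1}\ \sum_{i<j}(1-b_i-b_j)_+\,\inp{v}{Z_i-Z_j}^2\\
\text{subject to}\quad b_1,\dots,b_k\ge0,\qquad b_1+\dots+b_k\le k/8.
\end{gathered}
\tag{PR}
\end{equation}

Running time is measured in terms of the encoding length of the input. We use
the standard guarantee for the ellipsoid method.

\begin{fact}[{\cite[Section 4.3]{GLS88}}]\label{fact}
Let $f$ be a convex $L$-Lipschitz function on $\R^k$, given by an oracle that
evaluates it to any requested precision. Given a rational simplex $P$ and
$\varepsilon\in(0,1)$, one can find $b\in P$ with
$f(b)\le\min_Pf+\varepsilon$ in oracle time polynomial in the encoding length
of $P$ and in $\log((2+L)/\varepsilon)$.
\end{fact}

The feasible set of \eqref{eq:pr} is a simplex. The function $F$ is a maximum
of convex functions, and is Lipschitz with constant
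$2\sum_{i<j}\norm{Z_i-Z_j}^2$. Its value is the largest eigenvalue of an
explicit $d\times d$ matrix. Hence Algorithm~\ref{alg} runs in polynomial time.

\section{Proof Overview}

Theorem~\ref{thm:ub} follows from three lemmas, which are proved in
Appendices~\ref{app:aux} and~\ref{app:relax}. The first says that, with
constant probability, a quadratic form in a bucket mean behaves as if the
covariance existed and were of order $m^{-2\gamma}I$.

\begin{lemma}\label{lem:bucket}
Assume \eqref{eq:mc}. Let $Y=\frac1m\sum_{i=1}^m(X_i-\mu)$ and
$s=200\,m^{-\gamma}$. Then
\begin{equation}\label{eq:quant}
\Prob\{Y^\top MY>s^2\Tr M\}\le\frac1{70}
\qquad\text{for every fixed matrix }M\succ0.
\end{equation}
\end{lemma}

The second turns this bound for one matrix at a time into a bound for all
directions at once, at the cost of discarding a few buckets.

\begin{lemma}\label{lem:good}
Let $s>0$, and let $Y_1,\dots,Y_k$ be independent vectors in $\R^d$, each
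satisfying \eqref{eq:quant}. With probability at least $1-e^{-k/20}$, there is
a set $G\subseteq[k]$ with
\[
|G|\ge\frac{9k}{10}\qquad\text{and}\qquad
\sum_{i\in G}Y_iY_i^\top\preceq2s^2(d+k)\,I.
\]
\end{lemma}

\subsection{Rounding Analysis}

The algorithm does not have to find $G$. The third lemma, which is
deterministic, shows that the existence of such a set is enough.

\begin{lemma}\label{lem:round}
Let $Z_1,\dots,Z_k,\mu\in\R^d$ and $r>0$. Suppose that some $G\subseteq[k]$
satisfies
\[
|G|\ge\frac{7k}8\qquad\text{and}\qquad
\sum_{i\in G}(Z_i-\mu)(Z_i-\mu)^\top\preceq kr^2I.
\]
Let $b$ be feasible for \eqref{eq:pr}, with value within $k^2r^2$ of the
minimum. Then the average $\hat\mu$ of the $Z_i$ over $S=\{i:b_i\le1/4\}$
satisfies $\norm{\hat\mu-\mu}\le7r$.
\end{lemma}

Together, the lemmas give an error of order $(k/n)^\gamma\sqrt{1+d/k}$ with
failure probability $e^{-k/20}$. This explains the choice of $k$. When
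$\gamma<1/2$, taking $k$ much smaller than $d$ loses a power of $d/k$, so we
take $k\ge d$ whenever the sample size allows it. Appendix~\ref{app:main}
records the constants.

\section{Lower Bound}

All three terms of Theorem~\ref{thm:lb} come from one observation, in the
spirit of the methods of Le Cam and Assouad: the data carry no information
about the sign of a coordinate that vanishes in every sample.

Let $W$ be a random vector satisfying \eqref{eq:mc} whose coordinates all have
the same expectation, and put $\rho=\norm{\E W}$. For $\theta\in\{\pm1\}^d$,
let $\mathcal D_\theta$ be the law of the coordinatewise product
$\theta\odot W$. It satisfies \eqref{eq:mc} and has mean
$\mu_\theta=\theta\odot\E W$. Take independent copies $W_1,\dots,W_n$ of $W$.
Call a coordinate \emph{seen} if it is nonzero in at least one copy, and let
$N$ be the number of seen coordinates.

\begin{lemma}\label{lem:flip}
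For every estimator $\hat\mu$ there is a $\theta$ such that, for $n$ samples
from $\mathcal D_\theta$,
\[
\Prob\{\norm{\hat\mu-\mu_\theta}\ge\rho/\sqrt2\}\ge\tfrac12\Prob\{N\le d/2\}.
\]
\end{lemma}

\begin{proof}
Draw $\theta$ uniformly and independently of the $W_i$, and let
$X_i=\theta\odot W_i$. Form $\theta'$ from $\theta$ by reversing the sign of
every unseen coordinate. Given the $W_i$, the vector $\theta'$ is also uniform,
and it produces the same data. So $\norm{\hat\mu-\mu_\theta}$ and
$\norm{\hat\mu-\mu_{\theta'}}$ have the same law. If $N\le d/2$, then
\[
\norm{\mu_\theta-\mu_{\theta'}}=2\rho\sqrt{1-N/d}\ge\sqrt2\,\rho,
\]
and one of these two errors is at least $\rho/\sqrt2$. The claimed inequality
therefore holds on average over $\theta$, and hence for some $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
It suffices to treat each term of the maximum separately. If $\E N\le d/4$,
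then by Markov's inequality the probability in Lemma~\ref{lem:flip} is at least
$1/4\ge\delta$.

For the first term, let the coordinates of $W$ be independent, each equal to
$2\sqrt n$ with probability $1/(4n)$ and to $0$ otherwise. The covariance is at
most $I$, so \eqref{eq:mc} holds by Jensen's inequality. Moreover
$\E N\le d/4$ and $\rho/\sqrt2=\sqrt{d/(8n)}$.

For the other terms we use sparse distributions like those of
\cite{DLLO16,CTBJ20}. Let $p=1+\alpha$ and $q\in(0,1]$. With probability $q$
let $W=\frac12q^{-1/p}\sqrt d\,e_J$, where $J$ is uniform on $[d]$, and
otherwise let $W=0$. For a unit vector $v$,
\[
\E|\inp vW|^p=2^{-p}\,\E|\sqrt d\,v_J|^p
\le2^{-p}\,(d\,\E v_J^2)^{p/2}=2^{-p}.
\]
Centering at most doubles an $L^p$ norm, so \eqref{eq:mc} holds. Here
$\E N\le nq$ and $\rho/\sqrt2=q^\gamma/\sqrt8$.

The second term exceeds the first only if $d<n$. In that case take $q=d/(4n)$.
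Then $\E N\le d/4$ and $\rho/\sqrt2\ge(d/n)^\gamma/\sqrt{32}$.

For the third term take $q=\log(1/\delta)/(4n)\le1/4$. Then
$\Prob\{N=0\}=(1-q)^n\ge e^{-2qn}=\sqrt\delta\ge2\delta$. Since
$\delta\le1/4$, we have $q\ge\log(2/\delta)/(6n)$, and so
$\rho/\sqrt2\ge(\log(2/\delta)/n)^\gamma/\sqrt{48}$. As $\sqrt{48}<7$,
Lemma~\ref{lem:flip} gives the theorem in all three cases.
\end{proof}

\begin{thebibliography}{DLLO16}\small

\bibitem[BSS12]{BSS12} J.~Batson, D.~A. Spielman and N.~Srivastava.
Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41(6), 2012.

\bibitem[CDG19]{CDG19} Y.~Cheng, I.~Diakonikolas and R.~Ge. High-dimensional
robust mean estimation in nearly-linear time. In \emph{SODA}, 2019.

\bibitem[CFB19]{CFB19} Y.~Cherapanamjeri, N.~Flammarion and P.~L. Bartlett.
Fast mean estimation with sub-Gaussian rates. In \emph{COLT}, 2019.

\bibitem[CSV17]{CSV17} M.~Charikar, J.~Steinhardt and G.~Valiant. Learning from
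untrusted data. In \emph{STOC}, 2017. arXiv:1611.02315.

\bibitem[CTBJ20]{CTBJ20} Y.~Cherapanamjeri, N.~Tripuraneni, P.~L. Bartlett and
M.~I. Jordan. Optimal mean estimation without a variance. arXiv:2011.12433,
2020. Extended abstract in \emph{COLT}, 2022.

\bibitem[Dep20]{Dep20} J.~Depersin. Robust subgaussian estimation with
VC-dimension. arXiv:2004.11734, 2020.

\bibitem[DKK$^+$16]{DKK16} I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li,
A.~Moitra and A.~Stewart. Robust estimators in high dimensions without the
computational intractability. In \emph{FOCS}, 2016.

\bibitem[DKP20]{DKP20} I.~Diakonikolas, D.~M. Kane and A.~Pensia. Outlier
robust mean estimation with subgaussian rates via stability. In
\emph{NeurIPS}, 2020.

\bibitem[DL22]{DL22} J.~Depersin and G.~Lecu\'e. Robust sub-Gaussian estimation
of a mean vector in nearly linear time. \emph{Ann. Statist.}, 50(1), 2022.

\bibitem[DLLO16]{DLLO16} L.~Devroye, M.~Lerasle, G.~Lugosi and R.~I. Oliveira.
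Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44(6), 2016.

\bibitem[GLS88]{GLS88} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[HL18]{HL18} S.~B. Hopkins and J.~Li. Mixture models, robustness, and
sum of squares proofs. In \emph{STOC}, 2018.

\bibitem[HLZ20]{HLZ20} S.~B. Hopkins, J.~Li and F.~Zhang. Robust and
heavy-tailed mean estimation made simple, via regret minimization. In
\emph{NeurIPS}, 2020. arXiv:2007.15839.

\bibitem[Hoc82]{Hoc82} D.~S. Hochbaum. Approximation algorithms for the set
covering and vertex cover problems. \emph{SIAM J. Comput.}, 11(3), 1982.

\bibitem[Hop20]{Hop20} S.~B. Hopkins. Mean estimation with sub-Gaussian rates
in polynomial time. \emph{Ann. Statist.}, 48(2), 2020.

\bibitem[KSS18]{KSS18} P.~K. Kothari, J.~Steinhardt and D.~Steurer. Robust
moment estimation and improved clustering via sum of squares. In \emph{STOC},
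2018.

\bibitem[LM19]{LM19} G.~Lugosi and S.~Mendelson. Sub-Gaussian estimators of the
mean of a random vector. \emph{Ann. Statist.}, 47(2), 2019.

\bibitem[McC76]{McC76} G.~P. McCormick. Computability of global solutions to
factorable nonconvex programs: Part I. \emph{Math. Programming}, 10, 1976.

\bibitem[NY83]{NY83} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity
and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[ORT26]{ORT26} R.~I. Oliveira, Z.~F. Rico and P.~Thompson. The
optimization landscape of robust high-dimensional mean estimation: stability,
moment adaptation, and mirror descent reweighting. arXiv:2611.14966, 2026.

\bibitem[SCV18]{SCV18} J.~Steinhardt, M.~Charikar and G.~Valiant. Resilience: a
criterion for learning in the presence of arbitrary outliers. In \emph{ITCS},
2018.

\bibitem[SV13]{SV13} N.~Srivastava and R.~Vershynin. Covariance estimation for
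distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.}, 41(5), 2013.

\bibitem[TLSJ26]{TLSJ26} A.~Tajdini, J.~C.~H. Lee, J.~Scarlett and K.~Jamieson.
Optimal linear regression without a variance. arXiv:2611.27983, 2026.

\bibitem[vBE65]{vBE65} B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th
absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math.
Statist.}, 36(1), 1965.

\bibitem[ZJS22]{ZJS22} B.~Zhu, J.~Jiao and J.~Steinhardt. Robust estimation via
generalized quasi-gradients. \emph{Inf. Inference}, 11(2), 2022.

\end{thebibliography}

\appendix

\section{Auxiliary Results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:bucket}]
Fix $v\in\R^d$, and put $\xi_i=\inp v{X_i-\mu}$ and $p=1+\alpha\le2$. Let
$\xi_i'$ be independent copies and $\sigma_i$ independent uniform signs. By
Jensen's inequality and symmetry,
$\E|\sum\xi_i|\le\E|\sum(\xi_i-\xi_i')|=\E|\sum\sigma_i(\xi_i-\xi_i')|$. Hence
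\[
\E\Big|\sum_{i=1}^m\xi_i\Big|
\le2\,\E\Big|\sum_{i=1}^m\sigma_i\xi_i\Big|
\le2\,\E\Big(\sum_{i=1}^m\xi_i^2\Big)^{1/2}
\le2\,\E\Big(\sum_{i=1}^m|\xi_i|^p\Big)^{1/p}
\le2m^{1/p}\norm v,
\]
where the last step uses Jensen's inequality and \eqref{eq:mc}. That is,
$\E|\inp vY|\le2m^{-\gamma}\norm v$. Now take $g\sim\mathcal N(0,M)$
independent of $Y$. Given $Y$, the variable $\inp gY$ is a centered Gaussian
with variance $Y^\top MY$, so
\[
\E\sqrt{Y^\top MY}=\sqrt{\pi/2}\;\E|\inp gY|
\le\sqrt{2\pi}\,m^{-\gamma}\,\E\norm g\le\sqrt{2\pi}\,m^{-\gamma}\sqrt{\Tr M}.
\]
Markov's inequality gives \eqref{eq:quant}, since $\sqrt{2\pi}/200<1/70$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Rescale so that $s=1$. We examine the vectors in order, starting from
$B_0=2dI$. At step $i$ put $C=B_{i-1}+2I$, and accept $i$ into $G$ if
\[
Y_i^\top C^{-1}Y_i\le\Tr C^{-1}\qquad\text{and}\qquad
Y_i^\top C^{-2}Y_i\le\Tr C^{-2}.
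\]
Set $B_i=C-Y_iY_i^\top$ if $i$ is accepted, and $B_i=C$ otherwise.

We claim that $B_i\succ0$ and $\Tr B_i^{-1}\le1/2$ for all $i$. This holds for
$i=0$, and a rejection preserves it. If $i$ is accepted, then
$Y_i^\top C^{-1}Y_i\le\Tr C^{-1}\le1/2$, so $B_i\succeq C/2\succ0$. By the
Sherman--Morrison formula,
\[
\Tr B_i^{-1}=\Tr C^{-1}+\frac{Y_i^\top C^{-2}Y_i}{1-Y_i^\top C^{-1}Y_i}
\le\Tr C^{-1}+2\Tr C^{-2}\le\Tr B_{i-1}^{-1}.
\]
The last step is the inequality
$\frac1{\lambda+2}+\frac2{(\lambda+2)^2}\le\frac1\lambda$, summed over the
eigenvalues $\lambda$ of $B_{i-1}$. This proves the claim. In particular,
\[
2(d+k)I-\sum_{i\in G}Y_iY_i^\top=B_k\succ0.
\]

It remains to count the rejections. The matrix $C$ at step $i$ depends only on
$Y_1,\dots,Y_{i-1}$. Given these vectors, \eqref{eq:quant} shows that $i$ is
rejected with probability at most $2/70$. So the number $R$ of rejections
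satisfies $\E e^R\le(1+\frac{e-1}{35})^k\le e^{k/20}$, and Markov's inequality
gives $\Prob\{R>k/10\}\le e^{-k/20}$.
\end{proof}

\section{Analyzing the Relaxation}\label{app:relax}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
For real numbers $(t_i)_{i\in T}$ with average $\bar t$,
\begin{equation}\label{eq:var}
\sum_{i,j\in T,\ i<j}(t_i-t_j)^2=|T|\sum_{i\in T}(t_i-\bar t)^2
\le|T|\sum_{i\in T}t_i^2.
\end{equation}
We apply this to $t_i=\inp v{Z_i-\mu}$, where $v$ is an arbitrary unit vector.

The indicator vector of $[k]\setminus G$ is feasible for \eqref{eq:pr}. By
\eqref{eq:var} with $T=G$, its value is at most $k^2r^2$. Hence
$F(b)\le2k^2r^2$.

Since $\sum b_i\le k/8$, we have $|S|\ge k/2$. Every pair in $S$ has
$1-b_i-b_j\ge1/2$. So \eqref{eq:var} with $T=S$ gives
\[
\sum_{i\in S}\inp v{Z_i-\hat\mu}^2\le\frac{2F(b)}{|S|}\le8kr^2.
\]
Finally $|S\cap G|\ge3k/8$, and therefore
\[
\frac{3k}8\inp v{\hat\mu-\mu}^2
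\le\sum_{i\in S\cap G}\Big(2\inp v{Z_i-\hat\mu}^2+2\inp v{Z_i-\mu}^2\Big)
\le18kr^2.
\]
As $v$ is arbitrary, $\norm{\hat\mu-\mu}^2\le48r^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ub}}\label{app:main}

The running time was established in Section~\ref{sec:alg}. Since
$n\ge20\log1/\delta$ and $d\ge1$, we have $k\ge20\log1/\delta$. Apply
Lemmas~\ref{lem:bucket} and~\ref{lem:good} to $Y_i=Z_i-\mu$. With probability
at least $1-e^{-k/20}\ge1-\delta$, they provide the set $G$ required by
Lemma~\ref{lem:round}, with
\[
r=400\,m^{-\gamma}\max\{1,\sqrt{d/k}\}.
\]
The accuracy in Algorithm~\ref{alg} is sufficient, because
$k^2r^2\ge m^{-2\gamma}\ge1/n$. Thus $\norm{\hat\mu-\mu}\le7r$.

If $d>n$, then $k=n$ and $m=1$, so $7r=2800\sqrt{d/n}$. If $d\le n$, then
$k\ge d$ and $m\ge n/(2k)$. As $\gamma\le1/2$, we obtain
\[
7r\le2800\Big(\frac{2d+40\log1/\delta}{n}\Big)^{\gamma}
\le2800\sqrt{40}\left(\Big(\frac dn\Big)^\gamma
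+\Big(\frac{\log1/\delta}n\Big)^\gamma\right),
\]
and $2800\sqrt{40}<2\cdot10^4$. \qed

\begin{remark}[Adversarial corruption]
The same proof gives the robustness discussed in \cite{CTBJ20}. Suppose that an
adversary sees the sample and replaces at most $\eta n$ points, where
$\eta\le1/40$ is known. Run Algorithm~\ref{alg} with
$k=\min\{n,\ d+\lfloor20\log(1/\delta)+40\eta n\rfloor\}$. At most
$\eta n\le k/40$ buckets are altered. Removing them from the set $G$ of the
clean sample leaves at least $9k/10-k/40=7k/8$ buckets, so
Lemma~\ref{lem:round} still applies. The bound of Theorem~\ref{thm:ub} then
holds with the additional term $2800(80\eta)^\gamma\le3\cdot10^4\,\eta^\gamma$.
\end{remark}

\end{document}
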